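# On the Optimality of Noncommutative Conditional Expectation: Matrices Are Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Guo and Wang showed that, under mild conditions, the conditional expectation is the unique optimal predictor precisely for Bregman Loss Functions (BLFs). Their proof also shows that a loss with this property on finite probability spaces has it on all probability spaces. We ask whether this remains true for $d$-tuples of noncommuting random variables. We first show that BLFs are again exactly the losses for which the conditional expectation is always uniquely optimal. For $d=1$, optimality in finite-dimensional algebras implies optimality in every tracial von Neumann algebra. For every $d\ge2$ it does not: there is a polynomial loss with integer coefficients for which the conditional expectation is uniquely optimal in all finite-dimensional and all commutative algebras, but is not optimal in general. Moreover, for $d\ge 2$ no algorithm decides whether a polynomial loss has the finite-dimensional property. The proof places a nonlocal game inside the Hessian of a polynomial in two variables and applies the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

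## 1 Introduction

In random matrix theory and quantum probability, the quantities to be predicted need not commute. The probability space is then a von Neumann algebra $\mathcal M$ with a trace $\tau$, and the outcome is a tuple $X=(X_1,\dots,X_d)$ of self-adjoint elements. Partial information is a subalgebra $\mathcal N$, and a predictor is a self-adjoint tuple $Y$ in $\mathcal N$. The conditional expectation $E[X|\mathcal N]$ minimizes the mean square error $\sum_j\tau((X_j-Y_j)^2)$.

For commuting variables, Banerjee, Guo and Wang [4] identified the losses that can replace the squared error as the BLFs; see also [1, 13]. Their necessity proof uses only two-point distributions, while their sufficiency proof covers every probability space. Finite spaces therefore detect every unsuitable loss. This suggests a question: *If the conditional expectation is the best predictor in every finite-dimensional algebra, must it be the best predictor in every algebra?*

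Optimality results for noncommutative BLFs are known. The mean is the Bayes estimator for matrix Bregman divergences [12], and a Pythagorean identity for conditional expectations in noncommutative $L_p$-spaces appears in [15]. Convex functions on tracial algebras that decrease under conditional expectations are studied in [5], which also uses the negative solution [6] of the Connes embedding problem to show that optimal couplings need not be approximable by matrices.

Two further results come close to our question. In one variable, a polynomial with convex trace on matrices has a Hessian that is a sum of Hermitian squares and commutators [8], so its trace is convex in every algebra. In several variables, [6] and [9] give polynomials whose trace is nonnegative on matrix contractions but not on all contractions; related positivity problems are undecidable [10]. Such polynomials do not answer the question. As we shall see, a counterexample must be the Taylor remainder of a single function, and that function must be convex on matrices of every size and norm.

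In this paper we show that the answer is yes for $d=1$ (Theorem 4) and no for every $d\geq2$ (Theorem 5). We also show that the finite-dimensional property is undecidable for $d\ge2$. Theorems 1–3 adapt classical arguments to reduce the question to convexity. Theorem 5 is the main result.

## 2 Noncommutative Bregman Loss Functions

A *space* $(\mathcal M,\tau)$ is a von Neumann algebra with a faithful normal tracial state. Subalgebras are unital von Neumann subalgebras, and $E[\,\cdot\,|\mathcal N]$ is the trace-preserving conditional expectation, applied coordinatewise. We write $\mathcal M_{sa}^d$ for the self-adjoint $d$-tuples, $\|Z\|^2=\tau(Z^*Z)$, and $\|X\|^2=\sum_j\|X_j\|^2$ for tuples. Matrix algebras carry the normalized trace. For ultrapowers and amalgamated free products, see [3].

A space is *approximable* if the mixed moments of each finite self-adjoint tuple are limits of those of tuples of Hermitian matrices. Finite-dimensional algebras, commutative algebras and algebras of bounded random matrices are approximable.

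**Definition 1 (Loss functions and BLFs)** *A loss function $F(x,y)$ is a finite real linear combination of formal products $g_1(z_1)\cdots g_k(z_k)$. Here each $g_i:\mathbb R\to\mathbb R$ is continuous, and each $z_i$ is one of the noncommuting variables $x_1,\dots,x_d,y_1,\dots,y_d$. The expected loss is*

$$L(X,Y)=\operatorname{Re}\tau(F(X,Y)).$$

*We call $F$ a BLF on $\mathcal M$ if there is a strictly convex $\phi:\mathcal M_{sa}^d\to\mathbb R$, with linear directional derivatives $\phi'(Y;\cdot)$, such that*

$$L(X,Y)=\phi(X)-\phi(Y)-\phi'(Y;X-Y).$$

Subtracting $F(x,x)$ does not change the optimal predictors, so we always assume $L(X,X)=0$. By polynomial approximation, $L$ is $\|\cdot\|$-continuous on sets bounded in operator norm.

For self-adjoint $S,T$, left multiplication by $S$ and right multiplication by $T$ are commuting self-adjoint operators on $L^2(\mathcal M,\tau)$. Each $Z\in\mathcal M$ therefore has a positive joint spectral measure $\nu$, with

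$$\tau\big(Z^*a(S)Zb(T)\big)=\int a(\lambda)b(\mu)\,d\nu(\lambda,\mu).\tag{1}$$

**Example 1:** Let $d=1$, let $f$ be strictly convex and $C^1$, and put $D_f(x,y)=f(x)-f(y)-f'(y)(x-y)$. The derivative of $\tau(f(\cdot))$ at $Y$ is $H\mapsto\tau(f'(Y)H)$, as one sees first for polynomials and then by $C^1$ approximation. Taking $(S,T,Z)=(X,Y,1)$ in (1) gives

$$\tau(D_f(X,Y))=\int D_f(\lambda,\mu)\,d\nu,\qquad \|X-Y\|^2=\int(\lambda-\mu)^2\,d\nu .$$

The expected loss is thus positive for $X\ne Y$, and $D_f$ is a BLF on every space.

**Example 2:** Introduce variables $h_1,\dots,h_d$, and let $\delta$ be the derivation with $\delta x_j=h_j$ and $\delta h_j=0$. For a real polynomial $f(x)$, the first two derivatives of $f(X+tH)$ at $t=0$ are $\delta f(X,H)$ and $\delta^2f(X,H)$. The loss

$$D_f(x,y)=f(x)-f(y)-\delta f(y,x-y)$$

satisfies

$$L(Y+H,Y)=\int_0^1(1-t)\operatorname{Re}\tau\big(\delta^2f(Y+tH,H)\big)\,dt.\tag{2}$$

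If $Y\in\mathcal N_{sa}^d$, then $\tau(\delta f(Y,H))$ is a sum of terms $\tau(a(Y)H_jb(Y))$, so it is unchanged when $H$ is replaced by $E[H|\mathcal N]$. Writing $\hat X=E[X|\mathcal N]$, we obtain

$$L(X,Y)=L(X,\hat X)+L(\hat X,Y).\tag{3}$$

No convexity is needed for this identity.

The next lemma shows that matrices detect every *identity* between expected losses. Our question concerns *inequalities*.

**Lemma 1** *If two losses have the same expected loss on Hermitian matrices of all sizes, they have the same expected loss on every space.*

*Proof:* Let $F$ be their difference. By continuity it suffices to consider a $2d$-tuple $Z$ whose coordinates have finite spectra. For some $k$ we can write $Z_j=\gamma_j(U_j)$, where $U_j$ is unitary, $U_j^k=1$, and $\gamma_j$ is a real function on the $k$-th roots of unity.

Let $G$ be the free product of $2d$ cyclic groups of order $k$, with generators $u_j$. Substituting $\gamma_j(u_j)$ into $F+F^*$ gives an element $\xi$ of the group algebra $\mathbb C[G]$. By hypothesis, $\xi$ has trace zero in every finite-dimensional unitary representation.

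Free products of finite groups are conjugacy separable [14]. Hence $G$ has a finite quotient in which nonconjugate elements of the support of $\xi$ remain nonconjugate. Since characters span the class functions of a finite group, the coefficients of $\xi$ sum to zero over each conjugacy class of $G$. So $\xi$ also has trace zero in the representation $u_j\mapsto U_j$. ■

## 3 The optimal Bregman predictor

We first carry the optimality and convergence properties over from [4].

**Theorem 1 (Optimality Property)** *Let $F$ be a BLF on every space. For every $\mathcal N\subset\mathcal M$ and $X\in\mathcal M_{sa}^d$, identity (3) holds, and $\hat X=E[X|\mathcal N]$ is the unique minimizer of $L(X,Y)$ over $Y\in\mathcal N_{sa}^d$.*

*Proof:* Form the free product of countably many copies of $\mathcal M$, amalgamated over $\mathcal N$, and let $X^1,X^2,\dots$ be the copies of $X$. For $Y\in\mathcal N_{sa}^d$, the function

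$$G(Z)=L(Z,Y)-L(Z,\hat X)$$

is affine on this space, and $G(X^i)=G(X)$ for all $i$. Hence $G$ takes the value $G(X)$ at each average $(X^1+\dots+X^k)/k$.

The differences $X^i-\hat X$ are orthogonal. The averages therefore converge to $\hat X$ in $\|\cdot\|$, and they are bounded in operator norm. Thus $G(X)=G(\hat X)=L(\hat X,Y)$, which is (3). Strict convexity gives $L(\hat X,Y)>0$ for $Y\neq\hat X$. ■

**Theorem 2 (Convergence)** *In the setting of Theorem 1, let $Y_n\in\mathcal N_{sa}^d$ be bounded in operator norm, with $L(X,Y_n)\to L(X,\hat X)$. Then $\|Y_n-\hat X\|\to0$.*

*Proof:* Otherwise, pass to a subsequence with $\|Y_n-\hat X\|\ge\eta>0$. It defines an element $Y\ne\hat X$ of a tracial ultrapower. By (3), $L(\hat X,Y)=\lim L(\hat X,Y_n)=0$, contradicting strict convexity on the ultrapower. ■

## 4 Exhaustiveness and finite-dimensional tests

We say that $F$ has the *optimality property* on a class of spaces if $E[X|\mathcal N]$ is the unique minimizer of $L(X,\cdot)$ on $\mathcal N_{sa}^d$, for every $\mathcal M$ in the class, every $\mathcal N\subset\mathcal M$ and every $X\in\mathcal M_{sa}^d$. We prove the converse of Theorem 1, and then treat $d=1$ and $d\ge2$ in turn.

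**Theorem 3 (Exhaustiveness)** *If $F$ has the optimality property on all spaces, it is a BLF on every space. If it has the property on all finite-dimensional spaces, it is a BLF on every finite-dimensional space.*

*Proof:* Fix $\mathcal M$ in the class, points $X^1,\dots,X^k\in\mathcal M_{sa}^d$, and a strictly positive probability vector $\theta$. Apply the hypothesis to $\mathcal M^{\oplus k}$, with weights $\theta$, and its diagonal subalgebra. It says that $Y(\theta)=\sum_i\theta_iX^i$ uniquely minimizes $\sum_i\theta_iL(X^i,\cdot)$. Call the minimum $R(\theta)$.

**Step 1:** We show that $L(\cdot,Y)-L(\cdot,0)$ is affine. Suppose $\sum_i v_i=0$ and $\sum_i v_iX^i=0$. We must prove that $g(Y)=\sum_iv_iL(X^i,Y)$ is constant.

Given $Y^0$ and $Y^1$, add points with $v_i=0$ until both lie in the relative interior of the convex hull. Then $Y^0=Y(\theta^0)$ and $Y^1=Y(\theta^1)$ for strictly positive $\theta^0,\theta^1$. Optimality gives

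$$\sum_i(\theta_i'-\theta_i)L(X^i,Y(\theta'))\le R(\theta')-R(\theta)\le\sum_i(\theta_i'-\theta_i)L(X^i,Y(\theta)).$$

With $\theta^t=(1-t)\theta^0+t\theta^1$, continuity yields

$$R(\theta^1)-R(\theta^0)=\int_0^1\sum_i(\theta^1_i-\theta^0_i)L(X^i,Y(\theta^t))\,dt .$$

Add $sv$ to both endpoints, for small $s>0$. The right side is unchanged, while the left side changes by $s(g(Y^1)-g(Y^0))$. Hence $g$ is constant.

**Step 2:** Put $\phi=L(\cdot,0)$. By Step 1 and $L(Y,Y)=0$, there are linear functionals $\ell_Y$ with

$$L(X,Y)=\phi(X)-\phi(Y)-\ell_Y(X-Y).$$

The case $k=1$ gives $L(X,Y)>0$ for $X\ne Y$, so $\phi$ is strictly convex. The quantity $\ell_Y(H)=\phi(Y+H)-\phi(Y)-L(Y+H,Y)$ is continuous as $Y$ moves along a line, and for $t>0$,

$$\ell_Y(H)\le\frac{\phi(Y+tH)-\phi(Y)}t\le\ell_{Y+tH}(H).$$

Therefore $\ell_Y=\phi'(Y;\cdot)$. ■

**Theorem 4** ($d=1$) *If $F$ has the optimality property on finite-dimensional spaces, there is a strictly convex $C^1$ function $f$ such that*

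$$L(X,Y)=\tau\big(f(X)-f(Y)-f'(Y)(X-Y)\big)$$

*on every space. In particular, $F$ has the optimality property on all spaces.*

*Proof:* Let $f(x)=F(x,0)$. The proof of Theorem 3 shows that $F$ is a BLF on each matrix algebra, with $\phi(X)=\tau(f(X))$. The scalar case shows that $f$ is strictly convex and $C^1$. The formula therefore holds for matrices, and Lemma 1 extends it to every space. Example 1 and Theorem 1 give the last assertion. ■

**Theorem 5** ($d\ge2$) *For each $d\ge2$ the following hold.*

*(i) There is a polynomial loss with integer coefficients for which $E[X|\mathcal N]$ is the unique optimal predictor whenever $\mathcal N$ is approximable, but*

$$L(X,Y)<L(X,X)$$

*for some $X,Y$ in some space $\mathcal M$. The conditional expectation is then not optimal for $\mathcal N=\mathcal M$.*

*(ii) No algorithm decides whether a polynomial loss with integer coefficients has the optimality property on finite-dimensional spaces. The same is true if uniqueness is not required.*

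The loss will be $D_f$, so by (2) and (3) we must control the Hessian of $f$. As in the proof that convexity of commutative quartics is NP-hard [2], we place a hard positivity problem inside the Hessian and dominate the remaining terms. Lemma 2 supplies the domination, with no bound on the operators. Lemma 3 allows the construction to use only two variables.

Take $d=2$. Polynomials now have rational coefficients, and $*$ reverses words. Let $\mathcal A$, $\mathcal B$, $\mathcal Q$ be the spans of the words in $x_1,x_2,h_1,h_2$ having respectively zero, one and two letters $h$.

A *configuration* is a space together with $X,H\in\mathcal M_{sa}^2$. In a configuration, write $\langle q\rangle=\operatorname{Re}\tau(q(X,H))$ and $\|u\|^2=\langle u^*u\rangle$. Define

$$W_m=\sum_{j=1}^2\ \sum_{|a|+|b|\le m}\|ah_jb\|^2,$$

where $a,b$ run over words in $x_1,x_2$. Then $W_m\geq\|H\|^2$. For a polynomial $g$ in one variable, a check on monomials gives

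$$\frac{d^2}{dt^2}\Big|_{t=0}\tau(g(S+tZ))=\int\frac{g'(\lambda)-g'(\mu)}{\lambda-\mu}\,d\nu,\tag{4}$$

where $S,Z$ are self-adjoint and $\nu$ is the measure in (1) with $T=S$.

**Lemma 2** *For each $m$ one can compute $\Phi_m\in\mathcal A$, of degree at most $2m+2$, such that $\langle\delta^2\Phi_m\rangle\ge W_m$ in every configuration.*

*Proof:* Put $k=m+1$. Consider the Euclidean space whose orthonormal basis consists of the words of length at most $k$ in the symbols $0,1,2$. Let $\ell_j$ prepend $j$ to a word of length less than $k$ and annihilate words of length $k$. Set $s_j=\ell_j+\ell_j^T$. For words $v,w$ of length $k$, the $(v,\emptyset)$ entry of $s_{w_1}\cdots s_{w_k}$ is $1$ if $v=w$, and $0$ otherwise.

Let $\Phi_m$ be the sum of the diagonal entries of $(s_0+s_1x_1+s_2x_2)^{2k}$. Put

$$\Lambda=s_0\otimes1+s_1\otimes X_1+s_2\otimes X_2,\qquad\Theta=s_1\otimes H_1+s_2\otimes H_2 .$$

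Apply (4) to $\Lambda,\Theta$, using the trace $\operatorname{Tr}\otimes\tau$ with $\operatorname{Tr}$ unnormalized. The integrand is

$$2k\sum_{i=0}^{2m}\lambda^i\mu^{2m-i}=k(\lambda^{2m}+\mu^{2m})+k(\lambda+\mu)^2\sum_{i=0}^{m-1}\lambda^{2i}\mu^{2m-2-2i}\ \ge\ \sum_{i=0}^m\lambda^{2i}\mu^{2m-2i}.$$

Hence $\langle\delta^2\Phi_m\rangle$ is at least the sum of the squared norms of all entries of the matrices $\Lambda^i\Theta\Lambda^{m-i}$, $0\le i\le m$.

Each $a(X)H_jb(X)$ with $|a|+|b|\le m$ is one of these entries. Take $i=|a|$, the column $\emptyset$, and the row that lists the indices of $a$, then $j$, then the indices of $b$, padded with zeros to length $k$. Different triples $(a,j,b)$ give different positions, which proves the bound. ■

Fix $n\ge2$, and put

$$p(t)=(t-1)(t-2)\cdots(t-n),\qquad z=p(x_1).$$

A configuration is *special* if $p(X_1)=0$, $X_1H_1=H_1X_1$ and $H_2=0$. A *penalty* is a polynomial $\pi\in\mathcal A$ with $\langle\delta^2\pi\rangle=0$ in all special configurations. Penalties form a vector space.

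Call $q\in\mathcal Q$ *negligible* if there is an $m$ such that, for each rational $\epsilon>0$, some penalty $\pi$ satisfies

$$|\langle q\rangle|\le\langle\delta^2\pi\rangle+\epsilon W_m\quad\text{in every configuration.}\tag{5}$$

Note that $m$ does not depend on $\epsilon$.

**Lemma 3** *For $a,b\in\mathcal A$, the polynomial $\delta^2(zazb)-2(\delta z)a(\delta z)b$ is negligible. The integer $m$ can be computed from $n,a,b$, and the penalty from $n,a,b,\epsilon$.*

*Proof:* Linear combinations of negligible polynomials are negligible. Call $u\in\mathcal B$ *null* if $u^*u$ is negligible.

**Step 1:** If $u$ is null and $v\in\mathcal B$, then $uv$ is negligible. Indeed, $\|v\|^2\le cW_{m'}$ for some rational $c>0$ and some $m'$, and

$$|\langle uv\rangle|\le\eta^{-1}\|u\|^2+\eta\|v\|^2.$$

Take $\eta=\epsilon/(2c)$, and apply (5) to $u^*u$ with tolerance $\epsilon\eta/2$.

By cyclicity of the trace, null elements are therefore closed under sums, adjoints, and multiplication on either side by $\mathcal A$. Likewise, any product in $\mathcal Q$ with a null factor is negligible.

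Let $T$ be either left multiplication by $z$ or the map $u\mapsto x_1u-ux_1$. Both are symmetric for the trace inner product, so

$$\|T^ju\|^2=\langle(T^{j+1}u)^*\,T^{j-1}u\rangle\qquad(j\ge1).$$

By downward induction, if $T^ku$ is null for some $k\geq1$, then $Tu$ is null.

**Step 2:** The penalty $x_2^2$ shows that $h_2$ is null. Next choose $g$ with $g''=p^2$. By (4),

$$\langle\delta^2g(x_1)\rangle=\int\!\!\int_0^1p(\lambda+s(\mu-\lambda))^2\,ds\,d\nu(\lambda,\mu).$$

In a special configuration, $\nu$ is carried by the points $(i,i)$ with $1\le i\le n$. So $g(x_1)$ is a penalty.

As a polynomial in $s$, $p(\lambda+s(\mu-\lambda))$ has constant term $p(\lambda)$ and $s^n$-coefficient $(\mu-\lambda)^n$. The Gram matrix of $1,s,\dots,s^n$ on $[0,1]$ is rational and positive definite. The inner integral is thus at least $c_n\big(p(\lambda)^2+(\lambda-\mu)^{2n}\big)$, for a computable rational $c_n>0$. It follows that $zh_1$ and the $n$-fold commutator of $x_1$ with $h_1$ are null. By Step 1,

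$$zh_1,\qquad h_1z,\qquad x_1h_1-h_1x_1,\qquad \delta z-h_1p'(x_1)\quad\text{are null.}\tag{6}$$

**Step 3:** We show by induction on length that $zwh_1$ is null for every word $w$ in $x_1,x_2$. The empty word is covered by (6). For nonempty $w$, take

$$\pi=z^2w^*z^4w .$$

Expand $\delta^2\pi$ by the Leibniz rule, treating each $z$ as one factor. Every term retains an undifferentiated $z$, so $\pi$ is a penalty. There are three kinds of terms.

- *Some factor of $z^4$ is differentiated.* Within $z^4$, an undifferentiated $z$ is then adjacent to a differentiated one. After the latter is expanded, each summand has a factor $zx_1^ih_1=x_1^izh_1$ or its adjoint. The term is negligible by (6).
- *The block $z^4$ is untouched, and a letter of $w$ or $w^*$ is differentiated.* The term has a factor $zw'h_j$ or its adjoint, with $w'$ shorter than $w$. It is negligible by induction, or because $h_2$ is null.
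- *Both derivatives fall on $z^2$.* Here $\delta^2(z^2)=2(\delta z)^2+z\,\delta^2z+(\delta^2z)z$. The last two summands give negligible terms, as in the first case.

Consequently $\langle\delta^2\pi\rangle=2\|z^2w\,\delta z\|^2+\langle q\rangle$ with $q$ negligible, and $z^2w\,\delta z$ is null. By Step 1, $zw\,\delta z$ is null. By (6), so are $zwh_1p'(x_1)$ and $zwh_1p(x_1)$. Since $p$ and $p'$ are coprime, $zwh_1$ is null.

**Step 4:** Apart from $2(\delta z)a(\delta z)b$, every term of $\delta^2(zazb)$ retains an undifferentiated $z$. Expand the other factors and move this $z$ cyclically to the front. Each summand then begins with a null factor $zwh_j$, so it is negligible.

The argument consists of finitely many explicit inequalities, and following them computes $m$ and $\pi$. ■

We need two results from quantum information. A *quantum correlation* is an array

$$P_{st\alpha\beta}=\xi^*(U_{s\alpha}\otimes V_{t\beta})\xi,\qquad 1\le s,t,\alpha,\beta\le n.$$

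Here $\xi$ is a unit vector in some $\mathbb C^r\otimes\mathbb C^r$, and each family $(U_{s\alpha})_\alpha$ and $(V_{t\beta})_\beta$ consists of projections summing to the identity. These arrays form a convex set. The indices $s,t$ are the two players' questions, and $\alpha,\beta$ their answers. Adding unused questions and answers lets us take a common range.

**(A)** *There are an $n$, a space $(\mathcal M,\tau)$, and projections $e_{s\alpha}\in\mathcal M$ with $\sum_\alpha e_{s\alpha}=1$, such that the array $\tau(e_{s\alpha}e_{t\beta})$ is not a limit of quantum correlations.*

Such tracial arrays are the synchronous commuting-operator correlations [11]. Their approximability by quantum correlations is equivalent to a positive answer to the Connes embedding problem [7], which was refuted in [6].

**(B)** [6] *An algorithm assigns to each Turing machine an $n$ and a rational array $\gamma$ with the following property. The supremum of $\sum\gamma_{st\alpha\beta}P_{st\alpha\beta}$ over quantum correlations is $1$ if the machine halts, and at most $1/2$ otherwise.*

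The array $\gamma$ is the question distribution of a game multiplied by its winning predicate. After relabeling, the two players use disjoint sets of questions.

*Proof:* (of Theorem 5) It suffices to treat $d=2$, since we can add $\sum_{j\ge3}(x_j-y_j)^2$ to the loss.

Let $e_1,\dots,e_n$ be the Lagrange polynomials for the nodes $1,\dots,n$. For a rational array $c$ and self-adjoint $A_1,\dots,A_n,K$, put

$$B_c(A,K)=\sum c_{st\alpha\beta}\,\tau\big(Ke_\alpha(A_s)Ke_\beta(A_t)\big).$$

This number is real. Call $A$ *admissible* if $p(A_s)=0$ for every $s$. Consider two conditions.

- **(P)** $B_c(A,K)\ge0$ for all Hermitian matrices $A,K$ with $A$ admissible.
- **(N)** In a given space $\mathcal M$, there are an admissible $A$ and a self-adjoint $K$ with $\|K\|=1$ and $B_c(A,K)\le-1$.

From $c$ alone we compute a polynomial $f$. Under (P), its Hessian will be uniformly positive on matrices. Under (N), its Hessian will be negative somewhere in $M_n(\mathcal M)$.

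**Step 1:** We remove the admissibility constraint. Put $S=\sum|c_{st\alpha\beta}|$ and

$$q(A,K)=\sum c_{st\alpha\beta}\,Ke_\alpha(A_s)Ke_\beta(A_t)+\tfrac12K^2+4n^2(2S^2+S)\sum_sKp(A_s)^2K .$$

We claim that (P) implies

$$\tau(q(A,K))\ge0\quad\text{for all Hermitian matrices }A,K.\tag{7}$$

Let $\rho(t)$ be the nearest point to $t$ in $\{1,\dots,n\}$, with ties broken downward. If $\alpha\ne\rho(t)$, then

$$|e_\alpha(t)|=\frac{|p(t)|}{|t-\alpha|\,|p'(\alpha)|}\le2|p(t)|.$$

Since $\sum_\alpha e_\alpha=1$, it follows that $|e_\alpha(t)-e_\alpha(\rho(t))|\le2n|p(t)|$ for every $\alpha$.

The tuple $\tilde A_s=\rho(A_s)$ is admissible. With $\Delta=2n\big(\sum_s\|p(A_s)K\|^2\big)^{1/2}$, we have

$$\|e_\alpha(A_s)K-e_\alpha(\tilde A_s)K\|\le\Delta,\qquad\|e_\alpha(\tilde A_s)K\|\le\|K\|,$$

and the same bounds hold for the adjoints. By the Cauchy–Schwarz inequality and (P),

$$B_c(A,K)\ge B_c(\tilde A,K)-S(2\|K\|\Delta+\Delta^2)\ge-\tfrac12\|K\|^2-(2S^2+S)\Delta^2 .$$

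This proves (7).

**Step 2:** We construct $f$. Writing $E_i=e_i(x_1)$, define the self-adjoint polynomials

$$a_s=E_sx_2E_s+\sum_{i\ne s}E_ix_2E_sx_2E_sx_2E_i ,$$

and let $\psi=q(a_1,\dots,a_n,z)\in\mathcal A$. By Lemma 3, $\delta^2\psi-2q(a,\delta z)$ is negligible. Let $m$ be the corresponding integer in (5).

Let $R$ be $(2n)^{2m}$ times the sum of the absolute values of the coefficients of $\delta^2\Phi_m$. Whenever $X_1,X_2$ have operator norm at most $2n$,

$$\langle\delta^2\Phi_m\rangle\le R\|H\|^2.\tag{8}$$

Take $\epsilon=1/(4R)$, let $\pi$ be the penalty given by (5), and set

$$f=\psi+\pi+2\epsilon\,\Phi_m .$$

By (5) and Lemma 2, every configuration satisfies

$$\langle\delta^2f\rangle\ge2\langle q(a,\delta z)\rangle+\epsilon W_m .$$

Suppose (P) holds. The values of $a_s$ and $\delta z$ are self-adjoint, so (7) gives $\langle\delta^2f\rangle\ge\epsilon\|H\|^2$ for matrices. By (2), the loss $D_f$ satisfies

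$$L(X,Y)\ge\tfrac\epsilon2\|X-Y\|^2\tag{9}$$

for matrices. This inequality involves finitely many moments, so it passes to every approximable space. By (3), the conditional expectation is the unique optimal predictor whenever $\mathcal N$ is approximable.

**Step 3:** Suppose (N) holds in $\mathcal M$. In $M_n(\mathcal M)$, let $X_2$ have diagonal entries $A_1,\dots,A_n$ and all other entries equal to $1$. Put

$$X_1=\operatorname{diag}(1,\dots,n),\qquad H_1=\operatorname{diag}\Big(\frac K{p'(1)},\dots,\frac K{p'(n)}\Big),\qquad H_2=0 .$$

This configuration is special. Both $X_j$ have operator norm at most $2n$, and $\|H\|\le1$. The $E_i$ evaluate to the diagonal matrix units, so $a_s$ evaluates to $1\otimes A_s$. Also, $z$ evaluates to $0$, and $\delta z$ to $p'(X_1)H_1=1\otimes K$. Hence

$$\langle\delta^2\psi\rangle=2\tau(q(A,K))=2B_c(A,K)+1\le-1 .$$

The penalty contributes nothing, and (8) gives

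$$\langle\delta^2f\rangle\le-1+2\epsilon R=-\tfrac12.$$

By (2), for small $t\ne0$,

$$L(X+tH,X)<0=L(X+tH,X+tH).\tag{10}$$

So the conditional expectation onto $M_n(\mathcal M)$ itself is not optimal.

**Step 4:** It remains to choose $c$. Since $\sum_{\alpha,\beta}\tau(Ke_\alpha(A_1)Ke_\beta(A_1))=\|K\|^2$, any rational multiple of $\|K\|^2$ can be absorbed into $B_c$.

Identify the Hilbert space of $r\times r$ matrices with $\mathbb C^r\otimes\mathbb C^r$. Left and right multiplication act on different factors. Thus, for admissible matrices $A$ and Hermitian $K$ with $\|K\|=1$, the array

$$\tau\big(Ke_\alpha(A_s)Ke_\beta(A_t)\big)\tag{11}$$

is a quantum correlation, with $K$ as the shared state.

For (i), strictly separate the array in (A) from the closure of the quantum correlations by a rational linear functional. After adding a constant and rescaling, we obtain an array $c$ whose pairing is nonnegative with every quantum correlation and at most $-1$ with the array in (A). Then (P) holds by (11), and (N) holds with $A_s=\sum_\alpha\alpha e_{s\alpha}$ and $K=1$. Steps 2 and 3 prove (i), after the denominators of $D_f$ are cleared.

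For (ii), take $\gamma$ from (B) and choose $c$ so that $B_c=2\|K\|^2-4B_\gamma$. If the machine does not halt, then (P) holds, and $D_f$ has the optimality property on finite-dimensional spaces.

If the machine halts, take a quantum correlation of value at least $3/4$. In Schmidt bases, its state is $\xi=\sum_i\kappa_i\,b_i\otimes b_i$ with $\kappa_i\ge0$. Put $K=\sqrt r\operatorname{diag}(\kappa_i)$. Put $A_s=\sum_\alpha\alpha U_{s\alpha}$ for the first player's questions, $A_t=\sum_\beta\beta V_{t\beta}^T$ for the second player's, and $A_s=1$ for unused indices. Then $\|K\|=1$ and $B_\gamma(A,K)\ge3/4$, so (N) holds in a matrix algebra. By (10), optimality fails in a matrix algebra.

Since $f$ is computed from the machine, a decision procedure as in (ii) would solve the halting problem. ■

**Remark 1** The use of [6] cannot be avoided in (i), because (i) itself implies that some space is not approximable.

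**Remark 2** For the polynomial $f$ in (i), the trace of $f+f^*$ is strongly convex on Hermitian matrices, uniformly in their size. Its Hessian is not a sum of Hermitian squares and commutators, since such a sum has nonnegative trace in every space. The theorem of [8] therefore fails in two variables.

## 5 Conclusion

The characterization in [4] survives the loss of commutativity: the conditional expectation is always the unique optimal predictor exactly when the loss is a BLF on every space. For a single observable, these losses come from convex functions on the line, and finite-dimensional tests identify them. For two or more observables, a loss can pass every finite-dimensional test and still prefer a wrong prediction under full information. This happens even though, by Lemma 1, its values on matrices determine it completely.

Our construction gives no useful bound on the degree of a counterexample. Quadratic and cubic generators cannot serve, since a convex polynomial of degree at most three is quadratic. We do not know whether quartic generators can. We also do not know whether the operator norm bound in Theorem 2 can be dropped if one asks only for convergence in measure.

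## References

[1] J. D. Abernethy and R. M. Frongillo. A characterization of scoring rules for linear properties. In *Proceedings of the 25th Conference on Learning Theory*, 2012.

[2] A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis. NP-hardness of deciding convexity of quartic polynomials and related problems. *Mathematical Programming*, 137:453–476, 2013.

[3] C. Anantharaman and S. Popa. *An Introduction to II₁ Factors*. Book manuscript.

[4] A. Banerjee, X. Guo, and H. Wang. On the optimality of conditional expectation as a Bregman predictor. *IEEE Transactions on Information Theory*, 51:2664–2669, 2005.

[5] W. Gangbo, D. Jekel, K. Nam, and D. Shlyakhtenko. Duality for optimal couplings in free probability. *Communications in Mathematical Physics*, 396:903–981, 2022.

[6] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. *Communications of the ACM*, 64(11):131–138, 2021. Full version: arXiv:2001.04383.

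[7] S.-J. Kim, V. Paulsen, and C. Schafhauser. A synchronous game for binary constraint systems. *Journal of Mathematical Physics*, 59:032201, 2018.

[8] I. Klep, S. McCullough, and C. S. Nelson. On trace-convex noncommutative polynomials. *Michigan Mathematical Journal*, 65:131–146, 2016.

[9] I. Klep and M. Schweighofer. Connes' embedding conjecture and sums of Hermitian squares. *Advances in Mathematics*, 217:1816–1837, 2008.

[10] A. Mehta, W. Slofstra, and Y. Zhao. Positivity is undecidable in tensor products of free algebras. arXiv:2312.05617, 2023.

[11] V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov, and A. Winter. Estimating quantum chromatic numbers. *Journal of Functional Analysis*, 270:2188–2222, 2016.

[12] M. Quadeer, M. Tomamichel, and C. Ferrie. Minimax quantum state estimation under Bregman divergence. *Quantum*, 3:126, 2019.

[13] L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66:783–801, 1971.

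[14] P. F. Stebe. A residual property of certain groups. *Proceedings of the American Mathematical Society*, 26:37–42, 1970.

[15] Z. Xu and T. Zhang. Sharp tangent inequalities in noncommutative $L_p$-spaces. arXiv:2609.16202, 2026.
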